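# SEPARATING CLIQUE TREE INEQUALITIES WITH ARBITRARILY MANY HANDLES

Claude

*Autonomous unpublished manuscript*

Grötschel and Pulleyblank (1986) asked whether their clique tree inequalities for the symmetric travelling salesman problem can be separated efficiently. We give two polynomial-time routines which restrict neither the number of handles nor the support graph. Like the known routine for simple combs, they may return a valid cutting plane which is not itself a clique tree inequality.

For fixed $k$, the first routine cuts off every point violating a clique tree in which each handle meets at most $k$ teeth together with any number of so-called plain teeth. This includes all simple clique trees in which no tooth meets more than two handles. For fixed $q$, the second routine cuts off every point with coordinates in $\frac1q\mathbb Z$ that violates any clique tree inequality. We also show that, for metric costs, the linear program over all clique tree inequalities has a polynomial-time approximation scheme.

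**1. Introduction and notation.** A class of facets helps a cutting plane method only as far as its violated members can be found. Having proved that clique trees define facets of the travelling salesman polytope, Grötschel and Pulleyblank (1986) singled out their separation as the main open question. They hoped for a polynomially computable lower bound as strong as the linear program over all these inequalities.

Exact separation is now known to be NP-hard for combs, the clique trees with one handle (Finet and Drouin-Touchette 2026). To obtain the lower bound, however, it is enough to find *some* valid cutting plane whenever a clique tree inequality is violated. This is the problem we study.

We have three aims. First, we solve this problem at arbitrary points for a class of clique trees which we call tame. It contains the combs of Padberg and Rao, the simple combs of Fleischer, Letchford and Lodi, and the bounded clique trees of Carr, and it allows any number of handles. Second, we solve it for all clique trees at points with a bounded common denominator. Third, for metric costs, we approximate the full clique tree bound to any fixed accuracy. We do not solve the problem for all clique trees at arbitrary points; §8 describes what remains.

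The first two results rest on one observation. In suitable additional variables, a clique tree inequality is the sum of one connectivity inequality for each tooth and one parity inequality for each handle. Hence we never have to search for the tree.

Let $K_n=[V,E]$ be the complete graph on $n\ge 6$ nodes. For disjoint $A,B\subseteq V$ we write $(A:B)$ for the set of edges joining $A$ to $B$, and $\delta(A):=(A:V\setminus A)$. For $F\subseteq E$ we put $x(F):=\sum_{e\in F}x_e$. Symmetric difference is denoted by $\triangle$.

The *travelling salesman polytope* $Q^n$ is the convex hull of the incidence vectors of tours. The *subtour polytope* $S^n$ consists of the $x\ge0$ with $x(\delta(v))=2$ for all $v\in V$ and $x(\delta(A))\ge2$ for all $\emptyset\ne A\ne V$. A *run* of $A$ in a tour is a maximal subpath, possibly a single node, all of whose nodes lie in $A$.

**2. The separation problem for clique trees.** A *clique tree* $C$ is a family of node sets, called *cliques*, which is divided into $r$ *handles* and $s$ *teeth* so that the following hold.

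(a) The handles are pairwise disjoint, and so are the teeth.

(b) The intersection graph of the cliques is a tree.

(c) Every handle meets an odd number of teeth, and at least three.

(d) Every tooth has between $2$ and $n-2$ nodes, and has a *private* node, i.e. one in no handle.

A tooth is *simple* if it shares at most one node with each handle, and *pendent* if it meets exactly one handle. The clique tree is *simple* if all its teeth are. Using the degree equations, the clique tree inequality reads

$$\operatorname{sl}(C,x):=\sum_{H\text{ handle}}x(\delta(H))+\sum_{T\text{ tooth}}x(\delta(T))-(2r+3s-1)\ \ge\ 0. \tag{2.1}$$

DEFINITION 2.2. A *cutting routine* for a class of inequalities takes a rational vector $x^*$. It either returns an inequality valid for $Q^n$ and violated by $x^*$, or correctly asserts that $x^*$ lies in $S^n$ and satisfies every inequality of the class.

We recall what is known. Padberg and Rao (1982) separate the 2-matching inequalities by minimum odd cuts. Carr (1997) separates the clique trees whose numbers of handles and teeth are both fixed. Fleischer, Letchford and Lodi (2006) separate a superclass of the combs in which each tooth has exactly one node inside, or exactly one node outside, the handle. Caprara, Fischetti and Letchford (2000) find a cutting plane whenever a comb is violated by the largest possible amount.

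For planar support graphs, Letchford (2000) separates a superclass of all combs, and Cook, Espinoza and Goycoolea (2010) a superclass of the clique trees with a fixed number of handles. Heuristics for several handles are given by Naddef and Thienel (2002). We know of no published polynomial cutting routine for a class of clique trees with an unbounded number of handles.

DEFINITION 2.3. Fix an integer $k\ge2$. A tooth $T$ is *plain* if

(a) $T$ is simple, and the number of handles it meets is at most $k$ and at most twice the number of its private nodes; or

(b) $T$ is pendent and has exactly one private node.

A clique tree is *$k$-tame* if each handle meets at most $k$ teeth which are not plain.

THEOREM 2.4. *For every fixed $k\ge2$ there is a polynomial-time cutting routine for the $k$-tame clique tree inequalities.*

Two special cases deserve mention. Every simple tooth meeting at most two handles is plain, so the theorem covers all simple clique trees whose teeth meet at most two handles, however many teeth a handle meets. It also covers all clique trees, simple or not, whose handles meet at most $k$ teeth, however many handles a tooth meets.

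COROLLARY 2.5. *Fix $k\ge2$. Given $c\in\mathbb Z^E$, one can compute in polynomial time a lower bound on the cost of every tour which is at least the minimum of $c^{\mathrm T}x$ over $S^n$ and all $k$-tame clique tree inequalities.*

THEOREM 2.6. *For every fixed positive integer $q$ there is a polynomial-time cutting routine for all clique tree inequalities, on inputs $x^*$ with $qx^*$ integral.*

The NP-hardness proof of Finet and Drouin-Touchette uses half-integral points. There is no conflict with Theorem 2.6, since a cutting routine need not decide whether a comb is violated.

Let $L(c)$ be the minimum of $c^{\mathrm T}x$ over $S^n$ and all clique tree inequalities. Let $L_m(c)$ be the minimum when only clique trees with at most $m$ cliques are used. Goemans (1995) bounded the total gain that clique trees can give over the subtour bound in the graphical relaxation. Our last result says that small clique trees give almost all of the clique tree bound.

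THEOREM 2.7. *If $c\ge0$ satisfies the triangle inequality and $m\ge13$, then $L(c)\le(1+18/m)L_m(c)$. For such $c$ and every fixed $\varepsilon>0$, one can find in polynomial time a point of $S^n$ which satisfies all clique tree inequalities and costs at most $(1+\varepsilon)L(c)$.*

Membership in $S^n$ is tested by minimum cuts, so from now on the input $x^*$ lies in $S^n$. We shall use the following known fact.

(2.8) *For fixed $\lambda$, the number of sets $A$ with $x^*(\delta(A))<\lambda$ is polynomial in $n$* (Karger and Stein 1996), *and these sets can be listed in polynomial time* (Vazirani and Yannakakis 1992).

**3. Lifting, decomposition of clique tree inequalities.** We need cutting routines in higher-dimensional spaces. Let $Y$ be a nonempty set of $0/1$-vectors of dimension polynomial in $n$, and let $\Pi$ be a property of points of that space. A *routine for $(Y,\Pi)$* takes a rational point $y$. It either returns an inequality valid for $Y$ and violated by $y$, or *accepts* $y$, and it accepts only points with property $\Pi$. It is *efficient* if it runs in polynomial time and the returned inequalities have encoding length polynomial in $n$, independently of $y$.

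The next lemma is a standard use of the ellipsoid method.

LEMMA 3.1. *Suppose $(Y,\Pi)$ has an efficient routine.*

(a) *Given an explicit linear system, one can find in polynomial time either an accepted solution, or a list of inequalities valid for $Y$ whose addition makes the system infeasible.*

(b) *Split the coordinates as $y=(u,z)$. Then the projection of $Y$ onto $u$ has an efficient routine for the property "$(u,z)$ has property $\Pi$ for some $z$".*

PROOF. (a) Nonemptiness of a polyhedron of known facet complexity, given by a separation oracle, can be decided in oracle-polynomial time (Grötschel, Lovász and Schrijver 1988, Theorem 6.4.1). Run this algorithm. Answer each query by checking the explicit system and then calling the routine, and stop at the first acceptance.

Suppose there is no acceptance. Then all answers are correct both for the empty polyhedron and for the polyhedron $R$ defined by the system and the returned inequalities. The output is correct for both, so $R$ is empty.

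(b) Apply (a) to the equations $u=u^*$. If it returns a list $Mu+Nz\ge b$, maximize $\mu^{\mathrm T}(b-Mu^*)$ over the $\mu\ge0$ with $\mu^{\mathrm T}N=0$ and $\sum\mu_i=1$. By Farkas' lemma the maximum is positive. An optimal vertex $\mu$ gives the required inequality $\mu^{\mathrm T}Mu\ge\mu^{\mathrm T}b$, and its encoding length is bounded independently of $u^*$. ∎

CONSTRUCTION 3.2. Let $\mathcal A$ be the family of sets $\emptyset\ne A\ne V$ with $x^*(\delta(A))<6$. It contains all singletons, and it remains fixed when other points are considered.

A *state* of $A\in\mathcal A$ is an unordered pair of paths $[a_1,p_1,p_1']$, $[a_2,p_2,p_2']$ with $a_1,a_2\in A$, $p_1,p_2\notin A$ and $a_1p_1\ne a_2p_2$. The edges $a_1p_1,a_2p_2$ are its *boundary edges*, and $p_1,p_2$ are its *neighbours*. A tour determines a state of $A$: take the run of $A$ containing the least node of $A$, and follow the tour for two steps from each end of this run.

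The *lift* of a tour is the $0/1$-vector $y$ with the following coordinates.

- The incidence vector $x$ of the tour.
- For $A\in\mathcal A$ and each state $\sigma$ of $A$, the indicator $y_{A\sigma}$ that $A$ has state $\sigma$.
- For distinct nodes $i,j$, the incidence vector $f^{ij}$ of the arcs obtained by directing both $i$–$j$ paths of the tour from $i$ to $j$.
- For $i,j\notin A$ and each boundary edge $e$ of $\sigma$, the indicator $g^{ij}_{A\sigma e}$ that $A$ has state $\sigma$ and that $f^{ij}$ directs $e$ into $A$.

Let $Y$ be the set of lifts. We call a point $y$ of this space *admissible* if it satisfies the following constraints, all of which are valid for $Y$.

(3.3a) $x\in S^n$, all coordinates lie in $[0,1]$, and $\sum_\sigma y_{A\sigma}=1$ for all $A\in\mathcal A$.

(3.3b) $x_e\ge\sum(y_{A\sigma}: e\text{ is an edge of }\sigma)$ for all $e\in E$ and $A\in\mathcal A$.

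(3.3c) $f^{ij}$ is a flow of value $2$ from $i$ to $j$, and $f^{ij}_{uv}+f^{ij}_{vu}=x_{uv}$.

(3.3d) For $i,j\notin A$, we have $y_{A\sigma}=g^{ij}_{A\sigma e}+g^{ij}_{A\sigma e'}$, where $e,e'$ are the boundary edges of $\sigma$. Moreover, for $a\in A$ and $p\notin A$,
$$f^{ij}_{pa}\ge\sum\bigl(g^{ij}_{A\sigma e}: e=ap\text{ is a boundary edge of }\sigma\bigr).$$

These constraints can be separated in polynomial time. We say that $y$ *decides* $A$ if $y_{A\sigma}=1$ for some $\sigma$. The next lemma uses the disjunctive formulation of Balas (1979).

LEMMA 3.4. *Let $\Pi$ be a property which implies admissibility and for which $(Y,\Pi)$ has an efficient routine. Let $m$ be fixed. In polynomial time we can either cut off $x^*$ from $Q^n$ by an inequality of encoding length polynomial in $n$, or establish that there is an admissible point $y$ with $x=x^*$ satisfying the following.*

(3.5) *For every $\mathcal J\subseteq\mathcal A$ with $|\mathcal J|\le m$, the point $y$ is a convex combination of points which have property $\Pi$ and decide all members of $\mathcal J$.*

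PROOF. For each $\mathcal J$ and each assignment $\sigma$ of states to its members, introduce coordinates $(\lambda^\sigma,y^\sigma)$. For a tour with lift $y$, these equal $(1,y)$ if the tour has the assigned states, and zero otherwise. For each $\mathcal J$ the following constraints are valid:

$$\sum_\sigma\lambda^\sigma=1,\qquad \sum_\sigma y^\sigma=y,\qquad 0\le y^\sigma\le\lambda^\sigma\mathbf 1,\qquad y^\sigma_{A\sigma(A)}=\lambda^\sigma\quad(A\in\mathcal J).$$

Given a point of the enlarged space, check these constraints, and call the routine for $\Pi$ on every $y^\sigma/\lambda^\sigma$ with $\lambda^\sigma>0$. If it returns $a^{\mathrm T}y\ge a_0$, return the valid inequality $a^{\mathrm T}y^\sigma\ge a_0\lambda^\sigma$. If all calls accept, then (3.5) holds, and $y$ is admissible by convexity. Now project onto $x$ by Lemma 3.1(b). ∎

Let $y$ be admissible, $A\in\mathcal A$ and $A\subseteq T\ne V$. Let $\alpha(A,T)$ be the sum of $y_{A\sigma}$ over the states with no neighbour in $T$, and let $\beta(A,T)$ be the sum over the states with exactly one. By (3.3b),

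$$x(A:T\setminus A)\ge2-2\alpha(A,T)-\beta(A,T),\qquad x(A:V\setminus T)\ge2\alpha(A,T).$$

Hence

$$\pi(A,T):=x(A:T\setminus A)-1+2\alpha(A,T)\ \ge\ 1-\beta(A,T)\ \ge\ \alpha(A,T)\ \ge\ 0. \tag{3.6}$$

When $x=x^*$, we extend these definitions to nonempty $A\notin\mathcal A$. We put $\alpha(A,T):=0$ if $x^*(A:T\setminus A)\ge2$, and $\alpha(A,T):=1$ otherwise. In the second case $x^*(A:V\setminus T)>4$. With $\pi$ defined by the same formula, in both cases

$$\pi(A,T)\ge1\qquad(A\notin\mathcal A). \tag{3.7}$$

LEMMA 3.8. *Let $y$ be admissible, and let $A_1,\dots,A_m$ be disjoint nonempty sets with $\bigcup A_l\subsetneq T'\subseteq T\ne V$. If all $A_l$ belong to $\mathcal A$, or if $x=x^*$, then*

$$x(\delta(T'))\ge2+2\sum_l\alpha(A_l,T).$$

PROOF. If some $A_l\notin\mathcal A$ has $\alpha(A_l,T)=1$, the claim follows from $x(\delta(T'))\ge\sum_l x(A_l:V\setminus T)$. Otherwise we may discard the sets which are not in $\mathcal A$.

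Choose $i\in T'\setminus\bigcup A_l$ and $j\notin T$. By (3.3c), $x(\delta(T'))$ equals $2$ plus twice the flow of $f^{ij}$ entering $T'$. By (3.3d), the flow from $V\setminus T$ into $A_l$ is at least $\alpha(A_l,T)$. ∎

Now let $C$ be a clique tree with at least one handle. If a handle $H$ meets a tooth $T$, their *link* is $A_{HT}:=H\cap T$, except that $A_{HT}:=T\setminus H$ when $T$ is pendent with exactly one private node. In all cases the links of $T$ are disjoint and do not cover $T$, and

$$D_{HT}:=(A_{HT}:T\setminus A_{HT})=(T\cap H:T\setminus H)\subseteq\delta(H).$$

Let $F_H:=\delta(H)\setminus\bigcup_TD_{HT}$ and $\pi_{HT}:=\pi(A_{HT},T)$. For an admissible $y$ with $x=x^*$, put

$$\tau_T:=x(\delta(T))-2-2\sum_H\alpha(A_{HT},T),\qquad \eta_H:=x(F_H)+\sum_T\pi_{HT}-1,$$

where the sums run over the cliques meeting $T$ and $H$ respectively. There are $r+s-1$ links, and the terms $\alpha$ cancel, so

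$$\operatorname{sl}(C,x^*)=\sum_T\tau_T+\sum_H\eta_H. \tag{3.9}$$

By Lemma 3.8 every $\tau_T$ is nonnegative. It remains to control the handles.

Related accountings of teeth and handles appear in Boyd and Cunningham (1991) and in Cook, Espinoza and Goycoolea (2010). Kobayashi (2022) also combines local state variables with parity constraints, for 2-matchings avoiding edge-disjoint triangles.

**4. Rooted teeth and parity.** In this section we give a routine for a handle which meets many plain teeth. The distinction between light and heavy teeth and the reduction to odd cuts come from Fleischer, Letchford and Lodi (2006). They use a laminar structure of the light teeth at a node, which our teeth need not have. We show instead that the light teeth select a common direction along every tour.

DEFINITION 4.1. A *rooted tooth* is a triple $\theta=(v,T,K)$ with $v\in T\ne V$, $K\subseteq T\setminus\{v\}$ and $|K|<k$, whose *body* $B:=T\setminus(K\cup\{v\})$ satisfies $|K|<2|B|$. The node $v$ is its *root*, and $D(\theta):=(\{v\}:T\setminus\{v\})$.

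For $u\in T$, let $\iota(u,T)$ be the sum of $y_{\{u\}\sigma}$ over the states which contain no node of $T$ other than $u$. The *weight* of $\theta$ is the affine function

$$w(\theta):=x(\delta(T))+x(D(\theta))-3-2\sum_{u\in K}\iota(u,T).$$

Let $\mathcal R$ be the set of rooted teeth with $x^*(\delta(T))<2k+3$. By (2.8) it can be listed in polynomial time.

Since $\iota(u,T)\le\alpha(\{u\},T)$, Lemma 3.8 and (3.6) show that $w(\theta)\ge0$ at every admissible point. An edge $e$ with either end as root, and $K=\emptyset$, is a member of $\mathcal R$. Its weight at an admissible point is $1-x_e$.

Consider the lift of a tour. Call $u\in K$ *remote* if no other node of $T$ is within two steps of $u$ on the tour. Let $\rho\ge1$ be the number of runs of $T$ other than the remote nodes, and let $d:=x(D(\theta))\in\{0,1,2\}$. Then $w(\theta)=2(\rho-1)+d-1$, and $\rho\ge2$ when $d=0$. Consequently:

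(4.2) *On a tour, $w(\theta)$ is a nonnegative integer congruent to $d-1$ modulo $2$. If it is zero, then the nodes of $T$ which are not remote form a single run, this run contains $B$, and $v$ is one of its ends.*

Two rooted teeth $\theta_1,\theta_2$ with the same root are *related* if $T_1\cup T_2\ne V$, and either $B_1\subseteq T_2$ or $B_2\subseteq T_1$.

LEMMA 4.3. *Let $\theta_1,\theta_2$ have the same root $v$, and let both have weight zero on a tour. Then their runs $R_1,R_2$ leave $v$ by the same edge if and only if $\theta_1$ and $\theta_2$ are related.*

PROOF. Suppose the runs leave $v$ by the same edge. Then one contains the other, so $B_1\subseteq T_2$ or $B_2\subseteq T_1$. The other tour neighbour of $v$ lies in neither $T_1$ nor $T_2$.

Conversely, suppose the teeth are related, say $B_1\subseteq T_2$, but the runs leave $v$ by different edges. Some node lies outside $T_1\cup T_2$, so $R_1$ and $R_2$ meet only in $v$.

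Along $R_1$ there are $|B_1|$ gaps between consecutive nodes of $B_1\cup\{v\}$, and these gaps contain only nodes of $K_1$. As $|K_1|<2|B_1|$, some gap contains at most one node. Let $a$ be the end of this gap farther from $v$. Then $a\in B_1\subseteq T_2$, and another node of $T_2$ is within two steps of $a$. So $a$ is not remote for $\theta_2$, and hence $a\in R_2$. This is a contradiction. ∎

It follows that for rooted teeth with the same root, the following inequalities are valid for $Y$:

$$\begin{aligned} x(D(\theta_1)\triangle D(\theta_2))&\le w(\theta_1)+w(\theta_2)&&\text{if they are related,}\\ 2-x(D(\theta_1)\triangle D(\theta_2))&\le w(\theta_1)+w(\theta_2)&&\text{otherwise.}\end{aligned} \tag{4.4}$$

Indeed, on a tour the left side lies in $\{0,1,2\}$, and by (4.2) it has the parity of the right side. So only the case of two zero weights needs attention, and that case is Lemma 4.3.

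A *parity inequality* is given by a set $H\subseteq V$ and an odd number of rooted teeth $\theta_1,\dots,\theta_l\in\mathcal R$. The roots must be distinct, and the sets $D(\theta_i)$ must be pairwise disjoint subsets of $\delta(H)$. The inequality is

$$x\Bigl(\delta(H)\setminus\bigcup_iD(\theta_i)\Bigr)+\sum_iw(\theta_i)\ge1. \tag{4.5}$$

PROPOSITION 4.6. *There is an efficient routine for $Y$ which accepts only admissible points satisfying all parity inequalities.*

PROOF. 1. Check admissibility and the inequalities (4.4) for $\mathcal R$. Assume the given point $y$ passes. Call $\theta\in\mathcal R$ *light* if $w(\theta)<1/3$ at $y$, and *heavy* otherwise.

For each node $v$ which is the root of a light tooth, fix one such tooth $\theta_0$. For light $\theta$ with root $v$, let $\hat D(\theta):=D(\theta)$ if $\theta$ is related to $\theta_0$, and $\hat D(\theta):=\delta(v)\setminus D(\theta)$ otherwise.

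Let $\theta,\theta'$ be light with root $v$, and put $\xi:=x(\hat D(\theta)\triangle\hat D(\theta'))$. Since $x(\delta(v))=2$, inequality (4.4) for this pair takes one of the two forms

$$\xi\le w(\theta)+w(\theta')\qquad\text{or}\qquad 2-\xi\le w(\theta)+w(\theta').$$

If $\theta'=\theta_0$, it takes the first form by the definition of $\hat D$. Comparing both teeth with $\theta_0$, we get $\xi<4/3$ at $y$. So $y$ violates the second form, and the valid inequality for every light pair is the first. Thus the family of light teeth at $v$ has the following property.

(4.7) *On any tour, all members of the family with weight zero have the same tour edge in their sets $\hat D$.*

2. Choose at most two heavy teeth with distinct roots. At each of these roots, let $\mathcal F_v$ consist of the chosen tooth alone, with $\hat D:=D$. At every other node let $\mathcal F_v$ be the family of light teeth, which may be empty. Every $\mathcal F_v$ satisfies (4.7). The following steps are carried out for each of the polynomially many choices.

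3. Introduce variables $z_{ve}$ for $v\in V$ and $e\in\delta(v)$. Form a graph $\Gamma$ with two nodes $v',v''$ for each $v\in V$ and one node $m_e$ for each $e\in E$. For $e\in\delta(v)$, join $m_e$ to $v'$ with capacity $z_{ve}$, and to $v''$ with capacity $x_e-z_{ve}$. Call a node set of $\Gamma$ *odd* if it contains an odd number of the nodes $v',v''$. Consider the system

$$\begin{aligned} &0\le z_{ve}\le x_e,\\ &\sum_{e\in\delta(v)\setminus\hat D(\theta)}z_{ve}+\sum_{e\in\hat D(\theta)}(x_e-z_{ve})\le w(\theta)\qquad(v\in V,\ \theta\in\mathcal F_v),\\ &\text{the cut of every odd set of }\Gamma\text{ has capacity at least }1.\end{aligned} \tag{4.8}$$

Every tour extends to a $0/1$-solution. At each $v$, set $z_{ve}=1$ for exactly one tour edge $e$: the common edge of (4.7) if some member of $\mathcal F_v$ has weight zero, and either tour edge otherwise.

The left side of the second constraint is then $0$ if $w(\theta)=0$. If $w(\theta)=1$, both tour edges at $v$ lie on the same side of $\hat D(\theta)$, and the left side is $1$. It is never more than $2$. In the subgraph of $\Gamma$ formed by the edges of capacity one, the nodes $v',v''$ have degree one and the nodes $m_e$ have even degree. So the cut constraints hold as well.

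System (4.8) can be separated in polynomial time by the minimum odd cut algorithm of Padberg and Rao (1982). By Lemma 3.1(b), we either cut off $y$ from $Y$ or establish that $y$ extends to a solution of (4.8). We accept $y$ if it extends for every choice in step 2.

4. Suppose an accepted point violates (4.5). Weights are nonnegative, so at most two of the $\theta_i$ are heavy. Take these as the choice in step 2, and let $z$ solve (4.8). Then each $\theta_i$ belongs to the family at its root.

We colour the nodes of $\Gamma$ with $0$ and $1$. Let $h$ be the indicator function of $H$. If $v$ is not one of the roots, give $v'$ and $v''$ the colour $h(v)$. If $v$ is the root of $\theta_i$, give them different colours, with $v'$ receiving $1-h(v)$ exactly when $\hat D(\theta_i)=D(\theta_i)$. As $l$ is odd, the nodes of colour $1$ will form an odd set.

Say that $v$ *requests* the colour $1-h(v)$ for $m_e$ if $v$ is the root of some $\theta_i$ with $e\in D(\theta_i)$, and the colour $h(v)$ for all other $e\in\delta(v)$. If all requests of $v$ were granted, the edges at $v'$ and $v''$ would contribute nothing to the cut when $v$ is not a root. When $v$ is the root of $\theta_i$, they would contribute the left side of the second constraint of (4.8), hence at most $w(\theta_i)$.

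The two ends of $e$ make the same request unless $e\in\delta(H)\setminus\bigcup D(\theta_i)$. For such an edge, grant either request; this adds at most $x_e$. The resulting odd set has cut capacity at most the left side of (4.5), which is less than $1$. This contradicts (4.8). ∎

**5. Tame clique trees can be separated.** We now combine the preceding sections.

PROOF OF THEOREM 2.4. 1. Apply Lemma 3.4 with $m=k+1$ to the routine of Proposition 4.6. If it does not cut off $x^*$, we have an admissible $y$ with $x=x^*$ satisfying (3.5). We show that $x^*$ then satisfies every $k$-tame clique tree inequality.

Let $C$ be $k$-tame with at least one handle, and root its intersection tree at a tooth. For a handle $H$, call its parent and its non-plain children *special*. There are at most $k+1$ of these.

A plain child $T$ of $H$ defines a rooted tooth $\theta_T=(v,T,K)$. Here $\{v\}=A_{HT}$, and $K$ consists of the nodes of $T$ in its child handles. Definition 2.3 gives $|K|<k$ and $|K|<2|B|$, and we have $D(\theta_T)=D_{HT}$.

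2. If the parent $T$ of a handle $H$ is plain and is not the root of the tree, let $\{u\}=H\cap T$ and put

$$b_H:=\alpha(\{u\},T)-\iota(u,T).$$

For every other handle put $b_H:=0$. For a plain child $T$ of $H$, the definitions give

$$w(\theta_T)=\pi_{HT}+\tau_T+2\sum_{H'\text{ child of }T}b_{H'}. \tag{5.1}$$

We shall prove that every handle $H$ satisfies

$$x(F_H)+\sum_{T\text{ special}}\pi_{HT}+\sum_{T\text{ plain child}}w(\theta_T)\ \ge\ 1+2b_H. \tag{5.2}$$

This suffices. Add (5.2) over all handles and substitute (5.1). The terms $b_H$ cancel, and we find that $\sum_H\eta_H$ plus the sum of $\tau_T$ over the plain non-root teeth is nonnegative. The remaining $\tau_T$ are nonnegative, so (3.9) gives $\operatorname{sl}(C,x^*)\ge0$.

3. Fix $H$, and let $T_0$ be its parent. A state counted by $b_H$ contains a path $[u,p,p']$ with $p\notin T_0$ and $p'\in T_0\setminus\{u\}$. Since $u\in H$ and $p'\notin H$, one of the edges $up$, $pp'$ lies in $\delta(H)$. This edge has exactly one end in $T_0$, so it lies within no tooth and belongs to $F_H$.

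By (3.3b) and (3.6), we therefore have $x(F_H)\ge b_H$ and $\pi_{HT_0}\ge b_H$. All terms on the left of (5.2) are nonnegative. Hence:

(5.3) *Inequality (5.2) holds if the term of some child is at least $1$. It also holds if $b_H=0$ and $\pi_{HT_0}\ge1$.*

If the link of a special tooth is not in $\mathcal A$, then (3.7) and (5.3) apply; note that $b_H=0$ when the link of $T_0$ is not a singleton. If a plain child $T$ has $\theta_T\notin\mathcal R$, then $w(\theta_T)\ge\tau_T\ge(2k+3)-2-2k=1$, and (5.3) applies again.

4. We may now assume that all special links lie in $\mathcal A$ and all $\theta_T$ lie in $\mathcal R$. Then (5.2) is a linear inequality in $y$, and (5.3) holds at every admissible point. By (3.5), it suffices to prove (5.2) at an admissible point which satisfies all parity inequalities and decides all special links.

At such a point, $b_H$ and the values $\beta(A_{HT},T)$ for special $T$ are $0$ or $1$. By (3.6) and (5.3), we may assume that each special tooth $T$ is of one of two kinds.

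(i) $\beta(A_{HT},T)=1$. Then a boundary edge $e_T\in D_{HT}$ has $x_{e_T}=1$, and $x(D_{HT})-1=\pi_{HT}$. If $T=T_0$, then $b_H=0$.

(ii) $T=T_0$ and $b_H=1$. Then step 3 gives an edge $e_T\in F_H$ with one end in $T$ and $x_{e_T}=1$. Here $x(D_{HT})-1=\pi_{HT}-2$.

Regard each $e_T$ as a rooted tooth whose root is an end lying in $T$. Its weight is zero. Together with the $\theta_T$ of the plain children, we have one rooted tooth for each tooth meeting $H$, hence an odd number. Their roots lie in different teeth, and their edge sets are disjoint subsets of $\delta(H)$. The corresponding parity inequality is

$$x(F_H)+\sum_{T\text{ special}}\bigl(x(D_{HT})-1\bigr)+\sum_{T\text{ plain child}}w(\theta_T)\ge1.$$

By (i) and (ii), this is (5.2). ∎

PROOF OF COROLLARY 2.5. The routine just constructed is efficient in the sense of §3. For an integer $\gamma$, apply Lemma 3.1(a) to the system $c^{\mathrm T}x\le\gamma$. We either find a point of $S^n$ of cost at most $\gamma$ satisfying all $k$-tame inequalities, or prove that every tour costs more than $\gamma$. Binary search yields a $\gamma$ for which the first outcome occurs, while the second occurs for $\gamma-1$. This $\gamma$ is the required bound. ∎

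**6. Points with a bounded denominator.** If $qx^*$ is integral, we shall see that all but boundedly many teeth of an offending handle have no slack at all. Such teeth can be treated by linear algebra over $GF(2)$, following the idea of Caprara, Fischetti and Letchford (2000). No restriction on the teeth is then needed.

For $A\in\mathcal A$, $D\subseteq\delta(A)$ and $\epsilon\in\{0,1\}$, define

$$\kappa(A,D,\epsilon):=\tfrac12x(\delta(A))-1+\sum y_{A\sigma},$$

where the sum is over the states whose number of boundary edges in $D$ is not congruent to $\epsilon$ modulo $2$. This function is nonnegative at admissible points. On a tour it is an integer, and if it vanishes then $A$ has a single run and $x(D)\equiv\epsilon\pmod 2$.

LEMMA 6.1. *There is an efficient routine for $Y$ which accepts only admissible points at which the following configuration does not exist: a set $H\subseteq V$ and an odd number of pairs $(A_i,D_i)$ such that*

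(a) *the $A_i\in\mathcal A$ are distinct, the sets $D_i\subseteq\delta(A_i)\cap\delta(H)$ are disjoint, and $\kappa(A_i,D_i,1)=0$;*

(b) *the set $F:=\delta(H)\setminus\bigcup D_i$ has $x(F)<1$ and contains fewer than $q(q+1)$ edges of the support of $x$.*

PROOF. Check admissibility, and let $\mathcal A'$ consist of the $A\in\mathcal A$ with $x(\delta(A))=2$. Enumerate the subsets $F_0$ of the support of $x$ with $|F_0|<q(q+1)$ and $x(F_0)<1$. For each, look for a set $H$ and for sets $D_A\subseteq\delta(A)$ and bits $\epsilon_A$, $A\in\mathcal A'$, such that:

- $\kappa(A,D_A,\epsilon_A)=0$ for all $A\in\mathcal A'$;
- $\sum\epsilon_A$ is odd;
- the symmetric difference $F$ of $\delta(H)$ and all the $D_A$ meets the support of $x$ exactly in $F_0$.

These are linear equations over $GF(2)$ in the $\epsilon_A$ and the indicator vectors of $H$ and the $D_A$. The first condition gives one equation for each state with $y_{A\sigma}>0$.

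If there is a solution, return

$$x(F)+\sum_{A\in\mathcal A'}\kappa(A,D_A,\epsilon_A)\ge1.$$

The given point violates this inequality. It is valid, because a tour on which all terms vanish would cross $\delta(H)$ an odd number of times.

If there is no solution for any $F_0$, accept. A configuration as in the statement would give a solution, with $D_A=\emptyset$ and $\epsilon_A=0$ for the unused sets $A$. ∎

PROOF OF THEOREM 2.6. 1. Apply Lemma 3.4 with $m=q$ to the routine of Lemma 6.1. Suppose it does not cut off $x^*$, and let $y$ be as in (3.5).

Root the intersection tree of an arbitrary clique tree $C$ at a tooth. For a clique $N$, let $\Sigma(N)$ be the sum of the terms $\tau_T$ and $\eta_H$ over $N$ and all its descendants. We prove $\Sigma(N)\ge0$ by induction from the leaves. At the root this is the assertion, by (3.9). The step for a tooth follows from $\tau_T\ge0$.

2. Let $H$ be a handle with parent $T_0$, and suppose $\Sigma(H)<0$. For each child $T$ put $\omega_T:=\pi_{HT}+\Sigma(T)\ge0$. Then

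$$\Sigma(H)=x^*(F_H)+\pi_{HT_0}+\sum_{T\text{ child}}\omega_T-1.$$

Every term $\alpha$ occurring in $\omega_T$ occurs once in a $\tau$ and once in a $\pi$, with opposite signs. So $\omega_T$ is an integer plus an integral combination of coordinates of $x^*$, and is therefore a multiple of $1/q$.

It follows that at most $q-1$ children have $\omega_T>0$. Call these children and $T_0$ *special*. By induction $\omega_T\ge\pi_{HT}$, so

$$x^*(F_H)+\sum_{T\text{ special}}\pi_{HT}<1. \tag{6.2}$$

Every link of $H$ has $\pi_{HT}<1$, and hence belongs to $\mathcal A$ by (3.7).

3. Let $T$ be a non-special child, and put $A:=A_{HT}$. Then $\pi_{HT}=\tau_T=0$. By (3.6) we have $\beta(A,T)=1$, $\alpha(A,T)=0$ and $x^*(D_{HT})=1$.

Apply Lemma 3.8 to the other links of $T$, with $T'=T\setminus A$. Since $\tau_T=0$, it gives $x^*(\delta(T\setminus A))\ge x^*(\delta(T))$. Therefore

$$x^*(\delta(A))=x^*(\delta(T))+2x^*(D_{HT})-x^*(\delta(T\setminus A))\le2.$$

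Thus $\kappa(A,D_{HT},1)=0$ at $y$.

4. By (3.5), write $y$ as a convex combination of points which are free of the configuration of Lemma 6.1 and decide the special links. One of these points, say $y'$ with edge part $x'$ and positive coefficient, satisfies the strict inequality (6.2). The support of $x'$ is contained in that of $x^*$. By nonnegativity, the functions $\kappa$ of step 3 vanish at $y'$ too.

At $y'$ each special $T$ has $\pi_{HT}<1$, hence $\beta(A_{HT},T)=1$. So there is an edge $e_T\in D_{HT}$ with $x'_{e_T}=1$, and $\pi_{HT}=x'(D_{HT})-1$. Let $a_T$ be an end of $e_T$.

For a singleton $\{a\}$ and $e\in\delta(a)$, equality holds in (3.3b), since both sides add up to $2$ over $\delta(a)$. Hence $\kappa(\{a_T\},\{e_T\},1)=0$ at $y'$.

Take the pairs $(\{a_T\},\{e_T\})$ for the special teeth and $(A_{HT},D_{HT})$ for the other teeth meeting $H$. They satisfy condition (a) of Lemma 6.1, and their number is odd. For the remaining set $F$, the value $x'(F)$ is the left side of (6.2) at $y'$, so it is less than $1$.

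Finally, at $y$ we have $x^*(D_{HT})\le\pi_{HT}+1$, so (6.2) gives $x^*(F)<q+1$. Thus $F$ contains fewer than $q(q+1)$ edges of the support of $x^*$, and therefore of $x'$. We have found the excluded configuration at $y'$, a contradiction. ∎

**7. Approximating the clique tree bound.** Write $|C|:=r+s$. In this section a clique tree without handles may consist of any nonempty proper subset of $V$; its slack is nonnegative on $S^n$. The first lemma extends the splitting at a handle which Grötschel and Pulleyblank (1986, Theorem 3.7) used to prove validity.

LEMMA 7.1. *If $x\in S^n$ satisfies all clique tree inequalities with at most $m$ cliques, then $\operatorname{sl}(C,x)\ge-2|C|/(m+1)$ for every clique tree $C$.*

PROOF. We use induction on $|C|$, and suppress $x$ from the notation. Let $|C|>m$. Root the intersection tree, and choose a deepest clique $N$ whose subtree has more than $m$ cliques.

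Delete $N$. If $N$ is a tooth, also delete the $h$ handles meeting it. The remaining components are clique trees $C_1,\dots,C_l$. Each $C_i$ has exactly one tooth $T_i$ which met a deleted handle, say $H_i$. Let $\bar C_i$ arise from $C_i$ by replacing $T_i$ with $T_i\setminus H_i$, and put $D_i:=(T_i\cap H_i:T_i\setminus H_i)$. Since $x(\delta(T_i\cap H_i))\ge2$,

$$x(D_i)\ge1+\tfrac12\bigl(x(\delta(T_i\setminus H_i))-x(\delta(T_i))\bigr)=1+\tfrac12\bigl(\operatorname{sl}(\bar C_i)-\operatorname{sl}(C_i)\bigr).$$

If $N$ is a handle, then $\operatorname{sl}(C)=x(\delta(N))+\sum\operatorname{sl}(C_i)-l-1$, and $x(\delta(N))\ge\sum x(D_i)$.

If $N$ is a tooth, then

$$\operatorname{sl}(C)=x(\delta(N))+\sum_{H\text{ deleted}}x(\delta(H))+\sum_i\operatorname{sl}(C_i)-l-2h-2.$$

Here the first two terms add up to at least $\sum_Hx(\delta(H\cap N))+\sum x(D_i)\ge2h+\sum x(D_i)$.

In both cases we obtain

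$$\operatorname{sl}(C)\ge-2+\tfrac12\sum_i\bigl(\operatorname{sl}(C_i)+\operatorname{sl}(\bar C_i)\bigr).$$

Components below $N$ have at most $m$ cliques and contribute nonnegative terms. The other components have at most $|C|-m-1$ cliques in total, and the claim follows by induction. ∎

LEMMA 7.2. *Given a tour $\langle v_1,\dots,v_n\rangle$, let $u$ have value $1/2$ on all edges $v_iv_{i+1}$ and $v_iv_{i+2}$, with indices modulo $n$, and value $0$ elsewhere. Then $u\in S^n$, and $\operatorname{sl}(C,u)\ge|C|/7$ for every clique tree $C$ as defined in §2.*

PROOF. All degrees equal $2$. Let $2\le|W|\le n-2$. We claim that $\delta(W)$ contains at least six edges of the support.

If $W$ has one run in the tour, there are exactly six. If it has at least three runs, six tour edges cross. If it has two runs, four tour edges cross. The edges $v_iv_{i+2}$ form cycles, so an even number of them cross. This number is positive, since otherwise $W$ would alternate along the tour and $n$ would be $4$.

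Thus $u(\delta(W))\ge3$. This gives $u\in S^n$ and $\operatorname{sl}(C,u)\ge r+1$, which settles the case $r=0$.

If $r\ge1$, assign each tooth $T$ to one handle $H$ meeting it. We have $u(T\cap H:T\setminus H)\ge2-\frac12u(\delta(T))$. So the cuts in (2.1) add up to at least $\sum_T\bigl(2+\frac12u(\delta(T))\bigr)\ge7s/2$, and $\operatorname{sl}(C,u)\ge s/2-2r$. Adding $5/7$ of the first bound to $2/7$ of the second proves the lemma. ∎

PROOF OF THEOREM 2.7. Let $x$ attain $L_m(c)$. Christofides' algorithm finds a tour of cost at most $3/2$ times the subtour bound (Wolsey 1980), hence at most $\frac32c^{\mathrm T}x$. For this tour, the point $u$ of Lemma 7.2 satisfies $c^{\mathrm T}u\le\frac94c^{\mathrm T}x$ by the triangle inequality.

Put $\lambda:=14/(m+1)\le1$. By Lemmas 7.1 and 7.2, the point $(1-\lambda)x+\lambda u\in S^n$ satisfies all clique tree inequalities. Its cost is at most

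$$\bigl(1+\tfrac54\lambda\bigr)c^{\mathrm T}x\le(1+18/m)L_m(c).$$

For fixed $m$, the point $x$ can be computed in polynomial time. Indeed, every clique of a violated clique tree with at most $m$ cliques has a cut of value less than $3m$, so (2.8) gives exact separation; see also Carr (1997). Since $L_m(c)\le L(c)$, the choice $m\ge\max(13,18/\varepsilon)$ completes the proof. ∎

**8. Concluding remarks.** Neither the number of handles nor the shape of the tree is an obstacle to finding cutting planes in polynomial time. At arbitrary points, the only case our method leaves out is that of a single handle meeting many teeth which are not plain. The routines use the ellipsoid method in spaces of large polynomial dimension, and we make no claim about their practical speed.

In particular, we have not obtained a cutting routine for all simple clique trees. The condition $|K|<2|B|$ cannot be dropped from Lemma 4.3. To see this, take $\theta_1=(v,\{v,a,b,p\},\{a,b\})$ and $\theta_2=(v,\{v,p,t\},\{p\})$. Both have weight zero on a tour which contains the path $[v,p,t]$ and on which $a$ and $b$ are remote. Both also have weight zero on a tour containing $[t,v,a,b,p]$. Their runs leave $v$ in the same direction on the first tour, and in opposite directions on the second. It would be interesting to know whether information from deeper in the tree can always settle such conflicts in polynomial time.

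Theorem 2.6 suggests a second question: can the bound on the denominator be replaced by a positive lower bound on the nonzero coordinates?
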